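# A pigeonhole proof for greedy on-line set-covering

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the on-line set-covering model of Ausiello, Giannakos and Paschos, each of $n$ elements arrives with the name of a set that, among those containing it, covers the most uncovered elements. The greedy algorithm takes this set whenever the element is uncovered. Their main theorem bounds its competitive ratio by $\min\{\sqrt{2n/k^*},\sqrt n\}$, where $k^*$ is the size of a minimum cover. It also gives a lower bound of $\sqrt{n/2}$ on arbitrarily large instances, with ties resolved by the adversary. We give a short proof of this theorem. Once the chosen sets are sorted by the number of new elements they cover, the upper bound takes one application of the pigeonhole principle and one sum. A separate refinement shows that, for every $n\geqslant 4$, the worst-case ratio is within $1/4$ of $\sqrt{n/2}$.

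# 1 Introduction

An instance of set-covering is a pair $(\mathcal S,C)$, where $C$ is a ground set of $n\geqslant 1$ elements and $\mathcal S$ is a family of subsets whose union is $C$. A *cover* is a subfamily with the same union, and the goal is to find a cover with as few sets as possible. We write $k^*$ for this minimum. Sets are unweighted throughout.

The problem is **NP**-hard ([7]). Off-line, repeatedly taking a set with the most uncovered elements gives approximation ratio $O(\log n)$ ([6, 8]). In the on-line setting, elements arrive one at a time and must be covered on arrival by irrevocable choices. If an algorithm takes $k$ sets, its *competitive ratio* on that input is $k/k^*$.

Ausiello, Giannakos and Paschos ([2]) studied an on-line greedy rule, LGREEDY, which makes the greedy choice among the sets containing the arriving element. Their Theorem 1 states that its ratio is at most $\min\{\sqrt{2n/k^*},\sqrt n\}$, and at least $\sqrt{n/2}$ on suitable large instances. We give a simpler, self-contained proof of that theorem. The upper bound rests on one observation: *the $j$-th least productive set taken by the algorithm covers at least $j/k^*$ new elements.* Summing over $j$ gives $k^2\leqslant 2nk^*$.

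# 2 Preliminaries

In the on-line model of Alon et al. ([1]), the set system is known beforehand and an unknown part of the ground set arrives. We work in the model of [2], where the set system is hidden and all of $C$ arrives, in an arbitrary order. With each element comes the name of a set that has the most uncovered elements among the sets containing that element. This name is part of the input, so the adversary chooses it in case of a tie. Our upper bounds hold however ties are resolved. Our examples, like the one in [2], use this freedom of the adversary.

The closest earlier argument is the proof in [2]. It assigns each element that triggers a choice to one set of an optimal cover, and orders each resulting class by arrival time. It then sums an arithmetic progression in each class, and bounds the size of the class by a square root. Finally, it recombines the classes through the inequality $\sum_{i=1}^r\sqrt{\alpha_i}\leqslant\sqrt r$ for $\sum_i\alpha_i=1$. Our proof needs no assignment, no class-by-class estimates and no convexity inequality. We keep from [2] the notions of critical element and gain, the comparison of a chosen set with an optimal one, and the treatment of $k^*=1$. A later journal article is [3]; our comparisons refer only to the text of [2].

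Our lower-bound instance is the triangular instance of [2] with one element added. The original has $n=N(N+1)/2$ and ratio $N/2$, which is slightly below $\sqrt{n/2}$ and matches it asymptotically. The added element makes the stated inequality hold exactly.

Two other ideas should be credited. Averaging over an optimal cover is the standard step in the off-line greedy analysis ([6, 8]). Bounding the number of poorly covered elements by a threshold times the optimum is used for streaming set-covering by Emek and Rosén ([5, Lemma 2.8]) and by Chakrabarti and Wirth ([4, Lemma 2.2]). For LGREEDY, a single threshold $t$ gives $k\leqslant tk^*+n/t$, hence $k\leqslant 2\sqrt{nk^*}$, which misses the theorem by a factor $\sqrt2$. Sorting uses all thresholds at once and avoids this loss.

Section 3 contains the whole proof of the theorem. Section 4 is a supplement, not needed for that proof, which closes the factor $\sqrt2$ between the bounds $\sqrt{n/2}$ and $\sqrt n$. Neither section relies on a cited result.

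# 3 A short analysis of the greedy on-line algorithm

Algorithm LGREEDY starts with the empty family and handles each arriving element as follows:

- if the element is already covered, it does nothing;
- otherwise, it takes the set named with the element.

An element $c$ is *critical* if it is uncovered when it arrives. Its *gain* $\delta(c)$ is the number of elements newly covered by the set taken for it. There is one critical element for each set taken, and the gains sum to $n$.

**Theorem 1** ([2]). *On every input with $n$ elements and optimum $k^*$, the competitive ratio of LGREEDY is at most $\min\{\sqrt{2n/k^*},\sqrt n\}$. Moreover, there are inputs with arbitrarily large $n$ on which it is at least $\sqrt{n/2}$.*

**Proof.** Number the critical elements by gain, so that $\delta(c_1)\leqslant\dots\leqslant\delta(c_k)$, and fix $j\leqslant k$. Some set $S^*$ of an optimal cover contains at least $j/k^*$ of the elements $c_1,\dots,c_j$. Let $c$ be the first of these elements of $S^*$ to arrive. At that moment all of them are uncovered, because they are critical. Since $S^*$ contains $c$, the greedy rule gives $\delta(c)\geqslant j/k^*$. Hence $\delta(c_j)\geqslant\delta(c)\geqslant j/k^*$, and

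$$
n=\sum_{j=1}^k\delta(c_j)\;\geqslant\;\sum_{j=1}^k\frac{j}{k^*}\;\geqslant\;\frac{k^2}{2k^*}. \tag{1}
$$

Thus $k/k^*\leqslant\sqrt{2n/k^*}$, which is at most $\sqrt n$ if $k^*\geqslant2$. If $k^*=1$, then $C\in\mathcal S$, so the first set taken covers everything and the ratio is $1\leqslant\sqrt n$.

For the lower bound, fix $N\geqslant2$. Let $C$ consist of disjoint rows $R_1,\dots,R_N$, with $|R_j|=j$, and one more element $z$. Pick $x_j\in R_j$ for each $j$. The family $\mathcal S$ consists of the rows and the two sets

$$
X=\{x_1,\dots,x_N\},\qquad Y=C\setminus X,
$$

so $k^*=2$. Let the arrival sequence begin with $x_N,\dots,x_1,z$.

Suppose that exactly $R_N,\dots,R_{j+1}$ have been taken when $x_j$ arrives. The only sets containing $x_j$ are $R_j$ and $X$, and each has $j$ uncovered elements. The adversary names $R_j$. In this way LGREEDY takes all $N$ rows, and it then takes $Y$ to cover $z$. Since $2n=N^2+N+2\leqslant(N+1)^2$, the ratio is $(N+1)/2\geqslant\sqrt{n/2}$. ∎

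# 4 The exact worst case

In the example above, the optimal set $Y$ contains only one critical element. A finer count shows that, in effect, one optimal set is always lost in this way: $k^*$ can essentially be replaced by $k^*-1$ in (1).

**Theorem 2.** *Let $k\geqslant k^*\geqslant2$ be integers and put $q=k^*-1$. Among the inputs with optimum $k^*$ on which LGREEDY takes $k$ sets, the least possible size of the ground set is*

$$
1+\sum_{j=1}^{k-1}\left\lceil \frac jq\right\rceil. \tag{2}
$$

**Proof.** Number the critical elements by gain as before. Fix $1\leqslant j\leqslant k-1$, and put $A=\{c_1,\dots,c_{j+1}\}$ and $t=\delta(c_{j+1})$. We claim that $j\leqslant qt$.

Let $S_1^*,\dots,S_r^*$ be the sets of a fixed optimal cover that meet $A$. Let $a_i$ be the first element of $A\cap S_i^*$ to arrive. Let $U_i$ be the part of $S_i^*$ that is uncovered just before a set is taken for $a_i$. As in the proof of Theorem 1,

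$$
A\cap S_i^*\subseteq U_i,\qquad |U_i|\leqslant\delta(a_i)\leqslant t. \tag{3}
$$

If $r\leqslant q$, then (3) gives $|A|\leqslant qt$, and the claim follows.

Otherwise $r=q+1$, so $S_1^*,\dots,S_r^*$ cover $C$. Renumber them so that no $a_i$ arrives after $a_r$. Let $D$ be the set of $\delta(a_r)$ elements newly covered at the step of $a_r$. Every element of $D$ lies in some $S_i^*$ and was uncovered when $a_i$ arrived, so it lies in $U_i$. Also $D\cap A=\{a_r\}$, because a critical element is first covered at its own step. Therefore

$$
j+\delta(a_r)=|A\cup D|\leqslant\sum_{i=1}^r|U_i|\leqslant qt+\delta(a_r),
$$

which proves the claim. We thus have $\delta(c_{j+1})\geqslant\lceil j/q\rceil$, as well as $\delta(c_1)\geqslant1$. Summing the gains shows that $n$ is at least (2).

To attain (2), let $C$ consist of disjoint rows $R_1,\dots,R_{k-1}$, with $|R_j|=\lceil j/q\rceil$, and one more element $z$. Pick $x_j\in R_j$ for each $j$. Let $\mathcal S$ consist of the rows and the sets

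$$
X_i=\{x_j: j\equiv i \pmod q\}\quad(1\leqslant i\leqslant q),\qquad Y=C\setminus\{x_1,\dots,x_{k-1}\}.
$$

These last $q+1$ sets form a cover. It is optimal, since no set of $\mathcal S$ contains two of $x_1,\dots,x_q,z$.

Let the arrival sequence begin with $x_{k-1},\dots,x_1,z$. If exactly $R_{k-1},\dots,R_{j+1}$ have been taken when $x_j$ arrives, then every set containing $x_j$ has $\lceil j/q\rceil$ uncovered elements, and the adversary names $R_j$. So LGREEDY takes the $k-1$ rows and then $Y$. ∎

**Corollary 1.** *On every input with $n\geqslant2$ elements, the competitive ratio of LGREEDY is at most $(1+\sqrt{8n-7})/4$. This value is attained whenever $n=N(N+1)/2+1$ for an integer $N\geqslant2$. For every $n\geqslant4$, the worst ratio over inputs with $n$ elements differs from $\sqrt{n/2}$ by less than $1/4$.*

**Proof.** Put $\rho=k/k^*$. If $k^*=1$, then $\rho=1$ and the bound holds. Otherwise, Theorem 2 gives

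$$
2q(n-1)\geqslant k(k-1)=2q\rho(2\rho-1)+\rho^2(k^*-2)^2+\rho(k^*-2)\geqslant 2q\rho(2\rho-1).
$$

So $\rho(2\rho-1)\leqslant n-1$, and therefore

$$
\rho\leqslant\frac{1+\sqrt{8n-7}}4<\sqrt{\frac n2}+\frac14 .
$$

The example of Theorem 1 has $8n-7=(2N+1)^2$ and $\rho=(N+1)/2$, so it attains the first bound.

For arbitrary $n\geqslant4$, take the largest $N$ with $N(N+1)/2+1\leqslant n$. Pad that example to $n$ elements with elements lying only in $Y$ and arriving last. The ratio remains $(N+1)/2$. By maximality of $N$, we have $2n\leqslant(N+1)(N+2)<(N+3/2)^2$, so this ratio exceeds $\sqrt{n/2}-1/4$. ∎

# 5 Conclusions

Ordering the choices of LGREEDY by gain reduces the upper bound of [2] to the pigeonhole inequality $\delta(c_j)\geqslant j/k^*$. With one further count, the same ordering gives the exact trade-off between $n$, $k$ and $k^*$ when the adversary resolves ties. In particular, of the two bounds $\sqrt{n/2}$ and $\sqrt n$ in [2], the lower one has the correct leading constant.
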